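# DESIGN-ADAPTIVE SMOOTHERS AND THE PRICE OF AN UNKNOWN DESIGN

Claude

*Autonomous unpublished manuscript*

We study the estimation of a linear functional of a regression function that lies in a uniformly bounded convex class. The errors have bounded variance, and the covariate distribution is arbitrary and unknown. We define the capacity $\Delta_n$ of the class, which measures how much pure noise it can fit at $n$ points. For every functional and every design, the conditionally minimax linear smoother comes within a factor $O(1+\Delta_n)$ of the minimax risk for a known design. For symmetric classes, in the worst case over functionals and sample sizes up to $n$, no estimator improves this factor by more than $O(\log^4(2+\Delta_n))$. All bounded linear functionals on a symmetric class admit design adaptation if and only if its capacity is bounded. For such classes we also give a necessary and sufficient condition for Fan's modulus bound to be attainable, with its exact constant, in all regular problems and at all noise levels.

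*AMS subject classifications.* Primary 62G08, 62C20; secondary 62G20, 46B09.

*Key words and phrases.* Design adaptation, hardest one-dimensional subproblem, linear smoothers, minimax risk, modulus of continuity.

## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d., and that

$$m(x)=E(Y\mid X=x)$$

belongs to a convex class $\mathscr F$. We wish to estimate a linear functional $L(m)$, such as a value, a derivative or an average over a target population. The distribution $\mu$ of $X$, called the design, is unknown.

In the white-noise model and for fixed designs with normal errors, a modulus of continuity determines the minimax risk within a factor 1.25. This holds for every convex class and every linear functional [Donoho and Liu (1991), Donoho (1994)]. Fan (1993) brought the theory to random designs. For $L(m)=m(x_0)$, a design density at least $b$, a conditional variance at most $B$ and a regular modulus $\omega$ with exponent $p$, he showed that the minimax risk is asymptotically at least 0.8 times

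$$\frac{p^p(1-p)^{1-p}}4\,\omega^2\Big(2\sqrt{B/(nb)}\Big). \tag{1.1}$$

He attained (1.1) for two classes, assuming a Hölder continuous design density, and conjectured that there is a general theory.

An unknown design adds a difficulty that the white-noise model does not have. The optimal weights depend on $\mu$, and an arbitrary $\mu$ cannot be estimated in total variation. We ask for which classes the modulus still gives the risk. The answer depends on one quantity, the *capacity* $\Delta_n$. It is the largest total variance of pure noise, placed at $n$ points, of which the symmetrized class can explain one half. For uniformly bounded convex classes we prove the following.

1. A linear smoother that does not use $\mu$ attains the modulus bound within a factor $C(1+\Delta_n/B)$, for every functional, design and sample size.
2. If $\mathscr F=-\mathscr F$ and $B$ is fixed, this factor is the price of not knowing the design, up to the fourth power of its logarithm. The price refers to all estimators and to the worst functional.
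3. If $\mathscr F=-\mathscr F$, every bounded linear functional has a design-adaptive estimator exactly when $\Delta_n$ is bounded.
4. If the capacity vanishes for uniformly small noise, the smoother attains (1.1) with its exact constant in every regular problem. If $\mathscr F=-\mathscr F$, this condition is necessary for any estimator to do so at all noise levels.

Section 2 describes the smoother and the capacity. Section 3 gives the risk of the smoother, and Section 4 gives the lower bounds and characterizations. Examples and earlier work are discussed in Section 5. All proofs are in Section 6.

## 2. The smoother and the capacity

The following assumptions hold throughout.

**CONDITION 1.**

(i) $\mathscr F$ is a convex class of measurable functions from a space $\mathscr X$ to $[-1,1]$.

(ii) $L$ is linear on the span of $\mathscr F$ and bounded on $\mathscr F$.

(iii) $\operatorname{Var}(Y\mid X)\le B$, where $B>0$.

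(iv) Points of $\mathscr X$ are measurable, and $\mathscr F$ is separable in a metric that makes the maps $m\mapsto m(x)$ continuous.

Part (iv) serves only to make suprema measurable. Estimators may depend on $\mathscr F$, $L$ and $B$. Write

$$r_n(T,\mu)=\sup E\,(T-L(m))^2,\qquad R(n,\mu)=\inf_T r_n(T,\mu),$$

where the supremum is over all laws with design $\mu$, $m\in\mathscr F$ and variance at most $B$. Thus $R(n,\mu)$ is the minimax risk when the design is known.

Let $\mathscr G=\{(m_1-m_0)/2:m_0,m_1\in\mathscr F\}$. We call $\mathscr F$ *symmetric* if $\mathscr F=-\mathscr F$, in which case $\mathscr G=\mathscr F$. For a finite measure $\sigma$, write $\sigma(g)=\int g\,d\sigma$ and

$$M(L,\sigma)=\sup_{g\in\mathscr G}\frac{L(g)^2}{1+\sigma(g^2)/B}. \tag{2.1}$$

This is the modulus bound in general form. Indeed, let $\nu$ be $b$ times Lebesgue measure on an interval, and let

$$\omega(\epsilon)=\sup\{L(m_1)-L(m_0):m_0,m_1\in\mathscr F,\ \|m_1-m_0\|_{L_2}\le\epsilon\}.$$

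Then $M(L,n\nu)=\sup_\epsilon\omega^2(\epsilon)/(4+nb\epsilon^2/B)$. This is asymptotic to (1.1) when $\omega(\epsilon)\sim A\epsilon^p$ with $0<p<1$.

We use the fixed-design estimator of Donoho (1994). Let $W_1,\dots,W_n$ be the unique minimizer of

$$\sup_{g\in\mathscr G}\Big(L(g)-\sum W_ig(X_i)\Big)^2+B\sum W_i^2 .$$

Let $W_0$ be the midpoint of the range of $L(m)-\sum W_im(X_i)$ over $\mathscr F$. The smoother is

$$\hat L_n=W_0+\sum_{i=1}^n W_iY_i. \tag{2.2}$$

Next, let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs.

**DEFINITION.** Amplitudes $\xi_1,\dots,\xi_N$ at points $x_1,\dots,x_N$ are *fitted* if

$$E\inf_{g\in\mathscr G}\sum_{i=1}^N\big(\varepsilon_i\xi_i-g(x_i)\big)^2\le\frac12\sum_{i=1}^N\xi_i^2. \tag{2.3}$$

The *capacity* $\Delta_n$ is the supremum of $\sum\xi_i^2$ over fitted amplitudes with $N\le n$. Put $\Delta=\sup_n\Delta_n$.

Let $\Delta(\gamma)$ be the same supremum with $N$ unrestricted and $\max|\xi_i|\le\gamma$. The *small-noise capacity* is $\Delta^\circ=\lim_{\gamma\downarrow0}\Delta(\gamma)$.

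The amplitudes need not be equal, and Section 5.1 shows that this matters. We will see that $\Delta^\circ=0$ implies $\Delta<\infty$.

## 3. Risk of the smoother

The first result is nonasymptotic. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

**THEOREM 1.** *Under Condition 1, for every $n$ and every design $\mu$,*

$$M(L,n\mu)\le r_n(\hat L_n,\mu)\le C\,(1+\Delta_n/B)\,M(L,n\mu). \tag{3.1}$$

*The left inequality holds for every estimator that is affine in the responses, even if its weights use $\mu$.*

For exact constants we require the hardest one-dimensional subproblems to be uniformly small.

**DEFINITION.** Let $L_n$ be functionals and $\nu_n$ measures of mass at most one, with $n$ running over an infinite set of integers. The sequence is *regular* if there are $g_n\in\mathscr G$ such that

$$\|g_n\|_{L_\infty(\nu_n)}\to0,\qquad \frac{L_n(g_n)^2}{1+n\nu_n(g_n^2)/B}=(1+o(1))\,M(L_n,n\nu_n).$$

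Fan's regularity condition requires the extremal differences to have the form $\epsilon^pH(\cdot)$ with $H$ bounded. It implies ours when the modulus is computed on the interval that carries $\nu$.

**THEOREM 2.** *Assume Condition 1 and $\Delta^\circ=0$. For every regular sequence,*

$$\sup_{\mu\ge\nu_n}r_n(\hat L_n,\mu)\le(1+o(1))\,M(L_n,n\nu_n). \tag{3.2}$$

*If the $\nu_n$ are probability measures, then also*

$$R(n,\nu_n)\ge(0.8+o(1))\,r_n(\hat L_n,\nu_n).$$

**REMARK 1.** In the second case, $\hat L_n$ is asymptotically the best linear smoother. Its efficiency on the root scale is at least 89.4% against all estimators that know the design. In (3.2) the design is only bounded below. It may be discontinuous or have a singular part.

## 4. Minimax theory

### 4.1. *Known designs*

When the design is known, the modulus gives the risk for every class.

**PROPOSITION 1.** *Under Condition 1,*

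$$\tfrac15M(L,n\mu)\le R(n,\mu)\le(1+1/B)\,M(L,n\mu).$$

We therefore define the price of an unknown design by

$$\Pi_n=\max_{k\le n}\ \sup_L\ \inf_T\ \sup_\mu\ \frac{r_k(T,\mu)}{R(k,\mu)},$$

with $0/0=1$. Here $T$ ranges over all estimators, linear or not.

### 4.2. *The price of an unknown design*

**THEOREM 3.** *Under Condition 1, $\Pi_n\le C(1+\Delta_n/B)$. If $\mathscr F$ is symmetric, then*

$$\Pi_n\ge\frac{c\,\Delta_n}{(1+B)\log^4(2+\Delta_n/B)}. \tag{4.1}$$

The logarithm is that of the capacity, not of the sample size. This is why the theorem can identify the boundary between bounded and unbounded price. Beyond that boundary, a single functional already fails.

**THEOREM 4.** *Let $\mathscr F$ be symmetric and satisfy Condition 1, and fix $B$. The following are equivalent.*

(a) *For every $L$ there are estimators $T_n$ with $\sup_{n,\mu}r_n(T_n,\mu)/R(n,\mu)<\infty$.*

(b) *The ratio $r_n(\hat L_n,\mu)/R(n,\mu)$ is bounded uniformly in $L$, $n$ and $\mu$.*

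(c) $\Delta<\infty$.

### 4.3. *Heuristics*

Suppose that the design is known and that the weight function $w$ is optimal. If we use $w$ on the sample, the extra bias is an empirical process indexed by $\mathscr G$, and it may be large. When the capacity is bounded, this process splits into a harmless part and a functional with a much smaller weight function. We correct the second part on a fresh batch of observations and repeat. The corrections form a geometric series.

Conversely, suppose that the class can take arbitrary values $\pm b_i$ at many points, and consider $L(m)=\sum b_im(x_i)$. Let the sign at $x_i$ depend on the hidden design mass at $x_i$. The signs can then be balanced at the sampled points and biased at the others. This produces an error of order $\sum b_i^2$. A statistician who knows the masses has an error of order $(\sum b_i^2)^{1/2}$, up to a logarithmic factor. The main step is to obtain such a box of values from the much weaker property (2.3).

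### 4.4. *The exact constant*

**THEOREM 5.** *Let $\mathscr F$ be symmetric and satisfy Condition 1. Then (3.2) is attainable by some estimator, for every $B$ and every regular sequence, if and only if $\Delta^\circ=0$.*

*More precisely, suppose that $\Delta^\circ>0$ and let $K$ be given. For all sufficiently small $B$ there is a regular sequence along which*

$$\inf_T\sup_{\mu\ge\nu_n}r_n(T,\mu)\ge K\,M(L_n,n\nu_n)>0 .$$

## 5. Discussion

### 5.1. *Evaluating the capacity*

Let $v(\gamma)$ be the largest $N$ for which the restriction of $\mathscr G$ to some $N$ points contains $[-\gamma,\gamma]^N$. This is the fat-shattering dimension of $\mathscr G$, up to the normalization of $\gamma$. By a Hölder ball we mean the restriction to $[0,1]^d$ of the unit ball of the Hölder space of order $s$ on $\mathbb R^d$. Order one means Lipschitz.

**THEOREM 6.** *Under Condition 1,*

$$\sup_\gamma\gamma^2\min\{v(\gamma),n\}\le\Delta_n\le C\int_0^1\gamma\min\{v(\gamma),n\}\,d\gamma . \tag{5.1}$$

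*Moreover, $\Delta^\circ\ge\limsup_{\gamma\to0}\gamma^2v(\gamma)$, and $\Delta^\circ=0$ if $\int_0^1\gamma v(\gamma)\,d\gamma<\infty$. The Hölder ball with $s=d/2$ has $\Delta<\infty$.*

**EXAMPLE 1 (Hölder constraints).** Here $v(\gamma)\asymp\gamma^{-d/s}$ as $\gamma\to0$, and there are three regimes.

- If $s>d/2$, the exact constant (3.2) holds in all regular problems.
- If $s=d/2$, the price is bounded, but the exact constant fails in some regular problems when $B$ is small.
- If $s<d/2$, the price is $n^{1-2s/d}$ up to a factor $\log^4n$.

**EXAMPLE 2 (Equal dimensions, different prices).** Let $\mathscr F=\{m:|m(j)|\le j^{-1/2}\}$ on the positive integers. Then $v(\gamma)=\lfloor\gamma^{-2}\rfloor$ and $\Delta_n\asymp\log(1+n)$, so design adaptation fails. The Lipschitz ball on the unit square also has $v(\gamma)\asymp\gamma^{-2}$, but its price is bounded. Hence the order of the shattering dimension does not decide the question. Nor is the Donsker property necessary, since the latter class is not Donsker for the uniform law [Ajtai, Komlós and Tusnády (1984)].

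The converse results have four limitations. They require symmetry, and (4.1) leaves a logarithmic gap. The least favorable designs are discrete, so a restricted family of designs may have a smaller price. Finally, they concern the worst functional. A particular functional can be easier. For instance, a constraint on the Taylor remainder at $x_0$ alone has infinite capacity, and Fan (1993) attains (1.1) there for $m(x_0)$.

### 5.2. *Relation to other work*

The conditional optimality of (2.2) is due to Donoho (1994); see also Armstrong and Kolesár (2018). Our question is whether conditioning on the covariates loses anything. Robins and Ritov (1997) showed that it can, and our prior follows their idea of coupling the regression function to the design.

The closest lower bound is that of Ma, Zhu, Jiao and Wainwright (2022). For bandits with finitely many unrelated arms, they found that the ratio between the unknown-design and known-design risks is proportional to the number of arms, up to a logarithm. In our terms their class is a cube. Theorem 3 treats every bounded symmetric convex class, whether or not it contains a cube of the relevant size. The Chebyshev moment matching in Lemma 6 is as in Wu and Yang (2019). Aronow and Lopatto (2026) use moment matching for variance estimation under rough designs.

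The closest upper bounds are those of Hirshberg and Wager (2021) and Mou, Ding, Wainwright and Bartlett (2023). The former prove root-$n$ efficiency of augmented minimax linear estimators under Donsker conditions, for functionals with a square-integrable Riesz representer. The latter obtain modulus-type bounds for reproducing kernel Hilbert spaces. Pointwise rates under irregular univariate designs were studied by Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2024). Theorems 1 and 2 need neither a Hilbert structure nor a square-integrable representer, and Theorems 4 and 5 show that their conditions cannot be weakened for symmetric classes.

We borrow two further ideas. Correction on successive batches is the golfing scheme of Gross (2011). Symmetrization with a negative offset follows Liang, Rakhlin and Sridharan (2015). Lemma 5 is an approximate version, for unequal amplitudes, of the theorem of Elton (1983).

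## 6. Proofs

We write $|y|$ for the Euclidean norm, $g(x)$ for the vector $(g(x_i))_i$, $\|g\|_\sigma$ for the $L_2(\sigma)$ norm and $\|Z\|_p=(E|Z|^p)^{1/p}$. Let $\|g\|_{\mathscr G}$ be the gauge of $\mathscr G$ on its span. Put $\Theta(L,\sigma)=M(L,\sigma)^{1/2}$. This is a seminorm in $L$ and is nonincreasing in $\sigma$.

**LEMMA 1.** *For every finite measure $\sigma$,*

$$M(L,\sigma)=\min_{w\in L_2(\sigma)}\Big\{\sup_{g\in\mathscr G}\big(L(g)-\sigma(wg)\big)^2+B\sigma(w^2)\Big\}.$$

**PROOF.** The Cauchy–Schwarz inequality shows that $M$ is at most the right side. Conversely, (2.1) gives

$$L(g)^2\le M\{\|g\|_{\mathscr G}^2+\sigma(g^2)/B\}$$

on the span of $\mathscr G$. Regard $L$ as a functional on the diagonal of $\operatorname{span}\mathscr G\times L_2(\sigma)$, and extend it by the Hahn–Banach theorem. This gives $L(g)=\ell(g)+\sigma(wg)$ with $\sup_{\mathscr G}\ell^2+B\sigma(w^2)\le M$. □

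Let $\hat\sigma_n=\sum_{i\le n}\delta_{X_i}$. The conditional bias of (2.2) is at most $\sup_{\mathscr G}|L(g)-\sum W_ig(X_i)|$. Lemma 1 therefore gives

$$r_n(\hat L_n,\mu)\le E\,M(L,\hat\sigma_n). \tag{6.1}$$

**PROOF OF PROPOSITION 1.** Take $w$ from Lemma 1 with $\sigma=n\mu$. The estimator $\sum w(X_i)Y_i$, with the best constant added, has squared bias at most $\sup_{\mathscr G}(L(g)-n\mu(wg))^2$. Its variance is at most $(B+1)n\mu(w^2)$. This proves the upper bound.

For the lower bound we follow Fan (1993). Let $g=(m_1-m_0)/2$, and consider normal errors of variance $B$ with means $(m_0+m_1)/2+\theta g$, $|\theta|\le1$. Given the covariates, this is a bounded normal mean problem with information $\hat I=\hat\sigma_n(g^2)/B$. Put $I=E\hat I$.

At information $J$, a least favorable prior has Bayes risk at least $0.8/(1+J)$ [Donoho, Liu and MacGibbon (1990)]. Its Bayes risk is no smaller at lower information. Hence

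$$R(n,\mu)\ge0.8\,L(g)^2\,P(\hat I\le J)/(1+J). \tag{6.2}$$

Take $J=2I$ and use Markov's inequality. □

The next lemma turns correlation with random signs into a good fit.

**LEMMA 2.** *Let $g_\varepsilon\in\mathscr G$ be indexed by $\varepsilon\in\{\pm1\}^N$, with $E|g_\varepsilon(x)|^2\le r^2$. Put $a_i=E\varepsilon_ig_\varepsilon(x_i)$. Let $I\subset\{1,\dots,N\}$, $A=\sum_Ia_i^2$ and $0<\delta\le1$. Then there are $S\subset I$ and $h_\varepsilon\in\mathscr G$, depending only on $(\varepsilon_i)_{i\in S}$, such that*

$$\sum_Sa_i^2\ge\frac{\delta A^2}{4r^2},\qquad E\big(h_\varepsilon(x_i)-a_i\varepsilon_i\big)^2\le\delta a_i^2,\quad a_i\neq0\quad(i\in S). \tag{6.3}$$

**PROOF.** Replace $g_\varepsilon$ by $(g_\varepsilon-g_{-\varepsilon})/2$. This preserves the hypotheses and the $a_i$, and it makes the mean zero. Put each $i\in I$ into a set $S_0$ independently with probability $\rho=\delta A/(2r^2)$. Since $A\le r^2$, we have $\rho\le1/2$.

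For $i\in S_0$, let $e_i$ be the mean square of $E[g_\varepsilon(x_i)\mid\varepsilon_{S_0}]-a_i\varepsilon_i$. It is the sum of the squared Walsh coefficients of $g_\varepsilon(x_i)$ over the nonempty subsets of $S_0$ other than $\{i\}$. Each such subset has an element different from $i$. Thus the expectation of $\sum_{S_0}e_i$ is at most $\rho^2r^2$. For some $S_0$, therefore,

$$\sum_{S_0}(a_i^2-e_i/\delta)\ge\rho A-\rho^2r^2/\delta=\delta A^2/(4r^2).$$

Let $S$ be the set of indices with a positive summand, and put $h_\varepsilon=E[g_\varepsilon\mid\varepsilon_S]$. By convexity $h_\varepsilon\in\mathscr G$. Further conditioning does not increase the errors. □

We record two consequences. First, with $\delta=1/2$ the amplitudes $(a_i)_S$ are fitted. Hence

$$|a|^4\le8r^2\Delta_N,\qquad\Big(\sum_{|a_i|\le\gamma}a_i^2\Big)^2\le8r^2\Delta(\gamma). \tag{6.4}$$

Second, suppose that $\xi$ is fitted. Choose $g_\varepsilon$ with $E|g_\varepsilon(x)-\varepsilon\xi|^2\le(3/4)^2|\xi|^2$, where products of vectors are taken coordinatewise. Then $|a-\xi|\le3|\xi|/4$, and we may take $r=2|\xi|$.

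Let $I=\{i:|a_i|\le2|\xi_i|\}$. Setting $a_i$ to zero off $I$ does not increase $|a-\xi|$, so $A\ge|\xi|^2/16$. Thus, for every $\delta$, (6.3) holds with

$$\sum_Sa_i^2\ge c\,\delta|\xi|^2,\qquad|a_i|\le\min\{1,2|\xi_i|\}. \tag{6.5}$$

If $\delta<1/2$, the points $x_i$, $i\in S$, are distinct, because the $\varepsilon_i$ are orthonormal. Fitted amplitudes remain fitted when multiplied by $\gamma\le1$. So (6.5) also gives $\Delta\le C\Delta(\gamma)/\gamma^2$, and $\Delta^\circ=0$ implies $\Delta<\infty$.

**LEMMA 3.** *For $x\in\mathscr X^N$, $\xi\in\mathbb R^N$ and $0<\eta\le1$, let*

$$\Psi=\sup_{g\in\mathscr G}\{\langle\varepsilon\xi,g(x)\rangle-\eta|\xi||g(x)|\}.$$

*Then $\|\Psi\|_4\le C\Delta_N^{1/2}|\xi|/\eta$. If $\Delta^\circ=0$, then for each $\tau>0$ there is $C_\tau$, independent of $N$, $x$ and $\xi$, such that*

$$E\Psi^2\le\tau|\xi|^2+C_\tau\max\xi_i^2. \tag{6.6}$$

**PROOF.** Assume $|\xi|=1$ and $\Delta_N>0$. Let

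$$U_r=\sup\{\langle\varepsilon\xi,g(x)\rangle:g\in\mathscr G,\ |g(x)|\le r\}.$$

For any choice of $g_\varepsilon$ in this set, $E\langle\varepsilon\xi,g_\varepsilon(x)\rangle=\langle\xi,a\rangle$. By (6.4),

$$EU_r\le(8r^2\Delta_N)^{1/4},\qquad EU_r\le(8r^2\Delta(\gamma))^{1/4}+r^2\max|\xi_i|/\gamma. \tag{6.7}$$

If $U_r\le\eta r$, then $\Psi\le\eta r$. Indeed, scaling shows that functions with $|g(x)|>r$ then contribute at most zero. Take $r=4(8\Delta_N)^{1/2}/\eta^2$. Markov's inequality shows that $\Psi\ge0$ has a median at most $C\Delta_N^{1/2}/\eta$.

A single amplitude $g(x)$ is always fitted, so $|g|\le\Delta_1^{1/2}$ on $\mathscr G$. Hence $\Psi$ is a convex function of $\varepsilon$ with Lipschitz constant $\Delta_1^{1/2}$. By the convex concentration inequality of Talagrand (1995), it deviates from its median by more than $t$ with probability at most $4\exp(-t^2/(16\Delta_1))$. This proves the first claim.

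Now let $\Delta^\circ=0$. For each fixed $r$, the second bound in (6.7) gives $EU_r\to0$ uniformly as $\max|\xi_i|\to0$. So $\Psi\to0$ in probability. Its fourth moment is bounded, and hence $E\Psi^2\to0$ uniformly. This gives (6.6). □

For $w\in L_2(\mu)$ write $L_w(g)=\mu(wg)$, and define

$$A_n=\sup_{\|w\|_\mu\le1}\|\Theta(L_w,\hat\sigma_n)\|_2 .$$

Note that $A_n\le\Delta_1^{1/2}$.

**LEMMA 4.** *Suppose that $|L-L_w|\le\beta$ on $\mathscr G$. Let $1\le k<n$ and $0<\eta\le1$. Let $\Psi$ be as in Lemma 3, with $x_i=X_i$ and $\xi_i=w(X_i)$ for $i\le k$. Then*

$$\|\Theta(L,\hat\sigma_n)\|_2\le\Big(\beta^2+\frac{B\|w\|_\mu^2}k\Big)^{1/2}+\frac2k\|\Psi\|_2+\sqrt2\,\eta\|w\|_\mu\Big(\sqrt{B/k}+A_{n-k}\Big). \tag{6.8}$$

**PROOF.** Let $\mu_k=\hat\sigma_k/k$, $\sigma=\mu+\mu_k$ and

$$Z=\sup_{g\in\mathscr G}\{(\mu-\mu_k)(wg)-\eta\|w\|_\sigma\|g\|_\sigma\}\ge0 .$$

Let $\mu_k'$ be an independent copy of $\mu_k$, and put $\sigma'=\mu_k+\mu_k'$. Let $E'$ denote expectation over the copy. By Cauchy–Schwarz, $E'\|w\|_{\sigma'}\|g\|_{\sigma'}\le\|w\|_\sigma\|g\|_\sigma$. Hence

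$$Z\le E'\sup_{g\in\mathscr G}\{(\mu_k'-\mu_k)(wg)-\eta\|w\|_{\sigma'}\|g\|_{\sigma'}\}.$$

The offset is unchanged when $X_i$ and $X_i'$ are exchanged, so we may insert random signs. Also,

$$\|w\|_{\sigma'}\|g\|_{\sigma'}\ge\|w\|_{\mu_k}\|g\|_{\mu_k}+\|w\|_{\mu_k'}\|g\|_{\mu_k'} .$$

The symmetrized supremum is therefore at most the sum of two copies of $\Psi/k$. Thus $\|Z\|_2\le2\|\Psi\|_2/k$.

Now fix $X_1,\dots,X_k$. The functional $(\mu-\mu_k)(wg)$ is dominated by the sum of the seminorms $Z\|g\|_{\mathscr G}$ and $\eta\|w\|_\sigma\|g\|_\sigma$. By the Hahn–Banach theorem, there is $u$ with $\|u\|_\sigma\le\eta\|w\|_\sigma$ such that

$$|(\mu-\mu_k)(wg)-\sigma(ug)|\le Z\quad\text{on }\mathscr G .$$

Consequently $L(g)-L_u(g)$ is within $\beta+Z$ of $\mu_k((w+u)g)$. By Lemma 1 and the triangle inequality,

$$\Theta(L,\hat\sigma_n)\le\Big(\beta^2+\frac{B\|w\|_{\mu_k}^2}k\Big)^{1/2}+Z+\eta\|w\|_\sigma\sqrt{B/k}+\Theta(L_u,\hat\sigma_n-\hat\sigma_k).$$

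The last term has conditional $L_2$ norm at most $\eta\|w\|_\sigma A_{n-k}$. The resulting bound no longer involves $u$, so no measurable choice of $u$ is needed. Take the $L_2$ norm over $X_1,\dots,X_k$ and use $E\|w\|_\sigma^2=2\|w\|_\mu^2$. □

**PROOF OF THEOREM 1.** Apply Lemmas 3 and 4 with $L=L_w$, $\beta=0$, $\eta=1/8$ and $k=\lceil n/2\rceil$. For $n\ge2$,

$$A_n\le C\sqrt{(B+\Delta_n)/n}+\tfrac15A_{\lfloor n/2\rfloor}.$$

Since $\lfloor n/2\rfloor\ge n/3$ and $\sqrt3/5<1/2$, induction gives

$$A_n\le C\sqrt{(B+\Delta_n)/n}. \tag{6.9}$$

For a general $L$, Lemma 1 provides $w$ and $\beta$ with $|L-L_w|\le\beta$ on $\mathscr G$ and $\beta^2+B\|w\|_\mu^2/n=M(L,n\mu)$. Then $\|\Theta(L,\hat\sigma_n)\|_2\le\beta+A_n\|w\|_\mu$. The upper bound follows from (6.1) and (6.9).

The lower bound is the argument of Fan (1993). Consider an affine estimator with weights $W_i$, and errors of variance $B$. Let $g=(m_1-m_0)/2$. The average of the conditional risks at $m_0$ and $m_1$ is at least

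$$\Big(L(g)-\sum W_ig(X_i)\Big)^2+B\sum W_i^2\ge\frac{L(g)^2}{1+\hat\sigma_n(g^2)/B}.$$

Apply Jensen's inequality and take the supremum over $g$. □

**PROOF OF THEOREM 2.** We drop the index from $L_n$ and $\nu_n$. If $M(L,n\nu)=0$, Theorem 1 shows that the risk is zero. Otherwise rescale $L$ so that $M(L,n\nu)=1$, and assume $L(g_n)\ge0$.

Lemma 1 gives $u$ and $\beta$ with $|L(g)-n\nu(ug)|\le\beta$ on $\mathscr G$ and $\beta^2+Bn\nu(u^2)=1$. In the Hilbert space $\mathbb R\times L_2(n\nu)$, consider the unit vector $(\beta,\sqrt B\,u)$ and the vector $(1,g_n/\sqrt B)$, whose norm we call $t_n\ge1$. Their inner product is at least $L(g_n)=(1+o(1))t_n$. So the angle between them tends to zero. Hence

$$u=u'+u'',\qquad u'=g_n/(Bt_n),\qquad\|u'\|_{L_\infty(\nu)}\to0,\qquad n\nu(u''^2)\to0 .$$

Given $\mu\ge\nu$, put $w=nu'\,d\nu/d\mu$ and $w''=nu''\,d\nu/d\mu$. Since $d\nu/d\mu\le1$, we have, uniformly in $\mu$,

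$$\|w\|_{L_\infty(\mu)}=o(n),\qquad\|w''\|_\mu^2=o(n),\qquad\beta^2+B\|w\|_\mu^2/n\le1+o(1).$$

By (6.9), $\|\Theta(L_{w''},\hat\sigma_n)\|_2\to0$.

Fix $\eta<1/2$, and apply (6.8) to $L-L_{w''}$ with $k=n-\lceil\eta n\rceil$. By (6.6), $\|\Psi\|_2/k\to0$. By (6.9), the last term of (6.8) is at most $C\{\eta(1+\Delta/B)\}^{1/2}$ for large $n$. Therefore

$$\limsup_n\sup_{\mu\ge\nu}\|\Theta(L,\hat\sigma_n)\|_2\le(1-\eta)^{-1/2}+C\{\eta(1+\Delta/B)\}^{1/2}.$$

Let $\eta\to0$ and use (6.1). This proves (3.2).

For the efficiency statement, use (6.2) with $g=g_n$ and $J=I+\tau(1+I)$. Since $\operatorname{Var}\hat I\le I\|g_n\|_{L_\infty(\nu)}^2/B$, Chebyshev's inequality gives $P(\hat I\le J)\to1$. Let $\tau\to0$. □

We turn to the lower bounds. The next lemma finds a whole box that the class approximates with exponentially small error.

**LEMMA 5.** *Let $\xi\ne0$ be fitted at $x_1,\dots,x_N$, and let $q\ge2$. There are distinct points $x_i$, $i\in S$, and numbers $0<b_i\le\min\{1,|\xi_i|\}$ with $|b|^2\ge c|\xi|^2/q^2$ that have the following property. Whenever $|y_i|\le b_i$ for all $i\in S$, some $g\in\mathscr G$ satisfies*

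$$\sum_S(g(x_i)-y_i)^2\le20\cdot2^{-q}|b|^2. \tag{6.10}$$

**PROOF.** Use (6.3) and (6.5) with $\delta=1/(16q)$, and call the resulting index set $S_1$. Put $\theta=q^{-1/2}$ and $\alpha_i=\theta|a_i|$. Then $|\alpha|^2\ge c|\xi|^2/q^2$.

Let $T_\theta$ be the noise operator, which averages over independent sign changes of probability $(1-\theta)/2$. The hypercontractive inequality of Bonami (1970) states that $\|T_\theta f\|_q\le\|f\|_2$ when $\theta\le(q-1)^{-1/2}$. Thus $T_\theta h_\varepsilon\in\mathscr G$ satisfies

$$T_\theta h_\varepsilon(x_i)=\theta a_i\varepsilon_i+e_i,\qquad\|e_i\|_q\le\alpha_i/4 .$$

It follows that $Ee_i^2\,1\{|e_i|>\alpha_i/2\}\le2^{-q}\alpha_i^2/4$.

Let $\mathscr K$ be the sum of the restriction of $\mathscr G$ to $S_1$ and the box $\prod[-\alpha_i/2,\alpha_i/2]$. The last bound gives $E\operatorname{dist}(\varepsilon\alpha,\mathscr K)\le2^{-q/2}|\alpha|/2$. In terms of the support function

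$$H(t)=\sup_{g\in\mathscr G}\langle t,g(x)\rangle+\tfrac12\sum\alpha_i|t_i|$$

of $\mathscr K$, this reads

$$E\sup_{|t|\le1}\Big\{\sum\varepsilon_i\alpha_it_i-H(t)\Big\}\le2^{-q/2}|\alpha|/2 .$$

The contraction principle with an arbitrary additive term [Meir and Zhang (2003)] states that this expectation does not increase when each $t_i$ in the sum is replaced by a 1-Lipschitz function of $t_i$. We replace it by $|t_i|$.

The new supremum is nonnegative. So it is at most $\frac32\,2^{-q/2}|\alpha|$ with probability at least $2/3$. With probability at least $1/2$, the set $S=\{i:\varepsilon_i=1\}$ carries half or more of $|\alpha|^2$. Fix an outcome with both properties, and put $b_i=\alpha_i/2$ on $S$. Taking $t$ supported on $S$ gives

$$\sup_{|t|\le1}\Big\{\sum_Sb_i|t_i|-\sup_{g\in\mathscr G}\sum_St_ig(x_i)\Big\}\le\tfrac32\,2^{-q/2}|\alpha| .$$

The left side bounds the distance from any $y$ in the box to the restriction of $\mathscr G$ to $S$. Since $|\alpha|^2\le8|b|^2$, the squared distance is at most $18\cdot2^{-q}|b|^2$. □

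**LEMMA 6.** *Let $\mathscr F$ be symmetric, let $x_1,\dots,x_{2N}$ be distinct, and let $q\ge2$ be an integer. Let $b_1,\dots,b_N\ge0$ and $V=\sum b_i^2>0$. Suppose that for every $\zeta\in\{\pm1\}^N$ there is $g_\zeta\in\mathscr F$ with*

$$\sum_{i\le N}(g_\zeta(x_i)-\zeta_ib_i)^2+\sum_{i>N}g_\zeta(x_i)^2\le100\cdot2^{-q}V. \tag{6.11}$$

*Suppose also that $2^{-q}(1+V/B)\le c_0$, a small absolute constant. Put*

$$L(m)=\sum_{i\le N}b_im(x_i),\qquad\lambda_*=\frac1{1001q^2},\qquad\nu=\frac{\lambda_*}N\sum_{i\le N}\delta_{x_i}.$$

*Then*

$$\inf_T\sup_{\mu\ge\nu}r_N(T,\mu)\ge V^2/200,\qquad M(L,N\nu)\le BV/\lambda_*. \tag{6.12}$$

**PROOF.** The second bound follows from Lemma 1 with $w(x_i)=b_i/\lambda_*$. For the first, we construct two priors.

By Chebyshev's extremal theorem, a polynomial of degree at most $q$ that equals 1 at zero has supremum norm at least $((q-1)/(q+1))^q\ge1/9$ on $[q^{-2},1]$. By duality, there is a signed measure $\rho$ on this interval, of total variation one, with

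$$\int d\rho\ge1/9,\qquad\int\lambda^j\,d\rho(\lambda)=0\quad(1\le j\le q).$$

For $i\le N$, draw $\lambda_i$ independently from $|\rho|$, and let $\zeta_i=(d\rho/d|\rho|)(\lambda_i)$. For $i>N$, put $\lambda_i=1000$. The design is $\mu\{x_i\}=\lambda_i/\sum_j\lambda_j$, which dominates $\nu$. The regression function is $g_\zeta$ under one prior and $-g_\zeta$ under the other. The errors are normal with variance $B$. We compare the two marginal laws of the data in three steps.

First, let the numbers of responses at the $x_i$ be independent Poisson variables with means $\lambda_i$. By Chebyshev's inequality, their sum is less than $N$ with probability at most $1000/999^2$. Otherwise, $N$ of the observations chosen at random form an i.i.d. sample from the model.

Second, replace $g_\zeta(x_i)$ by $\zeta_ib_i$ for $i\le N$ and by zero for $i>N$. By (6.11), this changes each marginal law by a Kullback–Leibler divergence of at most $C2^{-q}V/B$.

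Third, after this replacement the marginal laws are products over $i$, and the factors with $i>N$ agree. For $i\le N$, let $p_k^\pm$ be the probability that there are $k$ responses at $x_i$ and $\zeta_i=\pm1$. By joint convexity, the divergence between the two $i$th factors is at most $(2b_i^2/B)\sum_kk|p_k^+-p_k^-|$. Expanding the exponential and using the vanishing moments,

$$\sum_kk|p_k^+-p_k^-|=\sum_{k\ge1}\Big|\int\frac{\lambda^ke^{-\lambda}}{(k-1)!}\,d\rho\Big|\le\sum_{l\ge q}\frac{2^l}{l!}\le e^42^{-q}.$$

So the total divergence is again at most $C2^{-q}V/B$.

By Pinsker's inequality, if $c_0$ is small enough, the two marginal laws of the original sample are within $1/100$ in total variation. By (6.11) and Cauchy–Schwarz, also $EL(g_\zeta)\ge V/10$ and $|L(g_\zeta)|\le2V$.

We may truncate $T$ to $[-2V,2V]$. Its expectations under the two priors then differ by at most $V/25$. Those of $L(m)$ differ by at least $V/5$. Under one of the priors, therefore, $|E(T-L(m))|\ge2V/25$. This proves (6.12). □

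To pass from Lemma 5 to Lemma 6, suppose that $|S|\ge2$. Order the $b_i$ decreasingly and put $N=\lfloor|S|/2\rfloor$. The first $N$ amplitudes carry at least a third of $|b|^2$. Hence (6.11) holds with 60 in place of 100, and

$$c|\xi|^2/q^2\le V\le|\xi|^2. \tag{6.13}$$

**PROOF OF THEOREM 3.** The upper bound follows from Theorem 1 and Proposition 1.

For the lower bound, assume $\Delta_n>0$. Choose fitted amplitudes at $n$ or fewer points with $|\xi|^2\ge\Delta_n/2$. Let $q=\lceil C\log(2+\Delta_n/B)\rceil$, with $C$ large enough for Lemma 6, and apply Lemma 5.

If $|b|^2\le1$, then $\Delta_n\le Cq^2$, and (4.1) follows from $\Pi_n\ge1$. Otherwise $|S|\ge2$. By Proposition 1 and (6.12), $R(N,\mu)\le(1+B)V/\lambda_*$ for all $\mu\ge\nu$. Thus (6.12) and (6.13) give

$$\Pi_n\ge\frac{cV}{(1+B)q^2}\ge\frac{c\,\Delta_n}{(1+B)q^4}.\qquad\square$$

**PROOF OF THEOREM 4.** Theorem 1 and Proposition 1 show that (c) implies (b). Clearly (b) implies (a). Suppose now that $\Delta=\infty$. We construct a functional that violates (a).

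We first show that $\{g\in\mathscr F:g(x_*)=0\}$ has infinite capacity for every point $x_*$. Lemma 5, with $q$ a large multiple of $\log|\xi|$, gives boxes with $|b|$ arbitrarily large and error at most one. Split $S$ into two parts $S'$ and $S''$, each carrying at least $(|b|^2-1)/2$ of $|b|^2$.

Let $\mathscr F'$ consist of the $g\in\mathscr F$ that are within distance one, on $S$, of a vector in the box supported on $S'$. Define $\mathscr F''$ likewise. The values of these two classes at $x_*$ form symmetric intervals, so one contains the other. Say that the interval of $\mathscr F''$ is the larger.

Given $y$ in the box supported on $S'$, choose $g'\in\mathscr F'$ within distance one of $y$. Choose $g''\in\mathscr F''$ with $g''(x_*)=g'(x_*)$. Then $(g'-g'')/2$ vanishes at $x_*$ and is within distance one of $y/2$ on $S'$. So the subclass fits the amplitudes $(b_i/2)_{S'}$ when $|b|$ is large. By induction, the subclass $\mathscr F_\Gamma$ of functions vanishing on a finite set $\Gamma$ has infinite capacity.

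We build $L=\sum_jc_jL_j$ recursively, with $c_j>0$ and each $L_j$ a finite combination of point values. At stage $j$, let $\Gamma$ be a nonempty finite set containing all points used so far. Apply Lemmas 5 and 6 to $\mathscr F_\Gamma$, with $|\xi|$ large. We obtain $L_j$, $N$, $\nu$ and a number $\rho_j>0$ such that

- the minimax risk for $L_j$ over $\mathscr F_\Gamma$ and $\mu\ge\nu$, at sample size $N$, is at least $\rho_j^2$;
- $\Theta(L_j,N\nu)\le\rho_j/j$.

The second bound also holds for the full class $\mathscr F$, since it comes from unbiased weights.

For a large sample size $n_j$, consider the designs $\mu'=\pi\mu+(1-\pi)\mu_\Gamma$. Here $\mu\ge\nu$, $\pi=N/(2n_j)$ and $\mu_\Gamma$ is uniform on $\Gamma$. With probability at least $1/2$, at most $N$ observations come from $\mu$. Under $\mathscr F_\Gamma$ the others can be simulated as pure noise. So the minimax risk for $L_j$ over these designs is at least $\rho_j^2/2$. Also, $\Theta(L_j,n_j\mu')\le\sqrt2\rho_j/j$.

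By Lemma 1, $\Theta(\sum_{l<j}c_lL_l,n_j\mu')\le c_j\rho_j/j$ for all these designs once $n_j$ is large. Choose the later coefficients so small that $|\sum_{l>j}c_lL_l|\le c_j\rho_j/j$ on $\mathscr F$.

The earlier functionals vanish on $\mathscr F_\Gamma$. Hence every estimator of $L$ has worst-case root risk at least $c_j\rho_j(2^{-1/2}-1/j)$ over the designs $\mu'$. On the other hand, $\Theta(L,n_j\mu')\le4c_j\rho_j/j$ for all of them. By Proposition 1, (a) fails. □

**PROOF OF THEOREM 5.** Sufficiency is Theorem 2. Suppose that $0<D<\Delta^\circ$. For each $\gamma>0$ there are fitted amplitudes with $|\xi|^2=D$ and $\max|\xi_i|\le\gamma$. Put $q=\lceil C\log(2+D/B)\rceil$.

For small $\gamma$, Lemmas 5 and 6 apply. They give $b_i\le\gamma$ and $cD/q^2\le V\le D$, and $N\to\infty$ as $\gamma\to0$. The ratio of the two bounds in (6.12) is at least $cD/(Bq^4)$, which exceeds $2K$ for small $B$. It remains to make the sequence regular. We do this by deleting a few points.

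For $J\subset\{1,\dots,N\}$, let $L_J$ and $\nu_J$ be the parts of $L$ and $\nu$ indexed by $J$, and put $\Theta_J=\Theta(L_J,N\nu_J)$. We have $\Theta_J^2\le BD/\lambda_*$. For the full index set, (6.11) with all $\zeta_i=1$ bounds $\Theta_J$ below by a positive number independent of $\gamma$.

Fix $0<\tau<1$, and start from the full set. Let $y$ maximize $\sum_Jb_iy_i/(1+\lambda_*|y|^2/B)^{1/2}$ over the closure of the restriction of $\mathscr G$ to $J$. There are three cases.

- If $\max|y_i|\le\tau$, stop.
- If $|y|^2\ge\tau^{-3}$, stop. The vector $\tau y$ has entries at most $\tau$, and its squared value is at least $(1-B\tau/\lambda_*)\Theta_J^2$.
- Otherwise, delete an index $i$ with $|y_i|>\tau$. Then $\Theta_{J\setminus\{i\}}\ge(1+\kappa)(\Theta_J-\gamma)$, where $\kappa>0$ depends only on $\tau$, $B$ and $q$.

For small $\gamma$, each deletion multiplies $\Theta_J$ by at least $1+\kappa/2$. So the procedure stops after a number of steps that is bounded independently of $\gamma$. The deleted amplitudes therefore carry a vanishing fraction of $V$.

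Set the deleted amplitudes to zero. By (6.10), the hypothesis (6.11) still holds, with 100 in place of 60. So the lower bound in (6.12) applies to $L_J$ and the designs $\mu\ge\nu_J$. The upper bound on $M(L_J,N\nu_J)$ holds as before. Letting $\gamma\to0$, and $\tau\to0$ slowly enough, gives the required regular sequence. □

**PROOF OF THEOREM 6.** The lower bounds on $\Delta_n$ and $\Delta^\circ$ follow from the definitions.

For the upper bounds, take fitted amplitudes and apply (6.3) and (6.5) with a small absolute $\delta$. Let $I_j=\{i\in S:2^{-j-1}<|a_i|\le2^{-j}\}$, and suppose that it is nonempty. Restrict $2^j\mathscr G$ to $I_j$ and truncate it to $[-1,1]$. For at least half of the sign vectors, this class comes within $\sqrt{2\delta}$ of $(2^ja_i\varepsilon_i)$ in the normalized Euclidean norm. By symmetry and the Varshamov–Gilbert argument, it contains $\exp(c|I_j|)$ points that are $c$-separated.

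Mendelson and Vershynin (2003) proved that a class bounded by one has $t$-packing number at most $(2/t)^{Cd(ct)}$ in $L_2$ of any probability measure. Here $d(\cdot)$ is its fat-shattering dimension. So the truncated class shatters $c|I_j|$ points at scale $c$, and $\mathscr G$ shatters them at scale $c2^{-j}$. Since $\mathscr G$ is symmetric and convex, its restriction to these points contains a centered cube of comparable side. Thus $|I_j|\le C\min\{v(c2^{-j}),n\}$.

Multiply by $4^{-j}$ and sum over $j$ to obtain (5.1). If $\max|\xi_i|\le\gamma$, only levels with $2^{-j}\le4\gamma$ occur. This gives the statement on $\Delta^\circ$.

Finally, consider the Hölder ball with $s=d/2$. Constants may now depend on $d$. Use (6.3) and (6.5) with $\delta=1/100$, and put $r_i=|a_i|^{1/s}$. Extend the $h_\varepsilon$ to $\mathbb R^d$, and regard $H(x)=h_\varepsilon(x)$ as an element of $L_2$ of the signs. On a ball of radius $r$, $H$ is within $Cr^s$ of a Taylor polynomial, whose values lie in a subspace of bounded dimension.

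It follows that the orthonormal variables $\varepsilon_j$ for which $x_j$ is in the ball and $r_j\ge C'r$ are within $1/5$ of this subspace, if $C'$ is large. Their number is therefore bounded. By covering, we obtain:

(∗) For each $t>0$, a ball of radius $r$ contains at most $C_t$ points $x_j$ with $r_j\ge tr$.

Fix finitely many points $z_l$ in the unit ball that determine polynomials of degree less than $s$. Choose $\kappa_0>0$ so that they do so uniformly after perturbations of size $\kappa_0$. Suppose that each ball with center $x_i+\kappa r_iz_l$ and radius $\kappa\kappa_0r_i$ contained a point $x_j$ with $r_j\le\kappa r_i$. Polynomial interpolation would then give $\|H(x_i)\|_2\le C\kappa^s|a_i|$. For a small fixed $\kappa$, this contradicts (6.3).

Hence one of these balls contains only points with $r_j>\kappa r_i$, and by (∗) it contains boundedly many of them. Inside it there is a ball $B_i$ of radius $cr_i$ on which the distance to $\{x_j:j\in S\}$ is of order $r_i$. By (∗), the balls $B_i$ have bounded overlap. They lie in a bounded set, so $\sum_Sa_i^2=\sum_Sr_i^d\le C$. By (6.5), $\Delta<\infty$. □

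## REFERENCES

AJTAI, M., KOMLÓS, J. and TUSNÁDY, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

ARMSTRONG, T. B. and KOLESÁR, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BONAMI, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20** 335–402.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence. III. *Ann. Statist.* **19** 668–701.

DONOHO, D. L., LIU, R. C. and MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

ELTON, J. (1983). Sign-embeddings of $l_1^n$. *Trans. Amer. Math. Soc.* **279** 113–124.

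FAN, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* **21** 196–216.

GAÏFFAS, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** 1–27.

GROSS, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* **57** 1548–1566.

HIRSHBERG, D. A. and WAGER, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

LIANG, T., RAKHLIN, A. and SRIDHARAN, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proc. 28th Conference on Learning Theory* 1260–1285.

MA, C., ZHU, B., JIAO, J. and WAINWRIGHT, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory* **68** 5314–5339.

MEIR, R. and ZHANG, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4** 839–860.

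MENDELSON, S. and VERSHYNIN, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* **152** 37–55.

MOU, W., DING, P., WAINWRIGHT, M. J. and BARTLETT, P. L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

ROBINS, J. M. and RITOV, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** 285–319.

SCHMIDT-HIEBER, J. and ZAMOLODTCHIKOV, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* **30** 1845–1877.

TALAGRAND, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. Inst. Hautes Études Sci.* **81** 73–205.

WU, Y. and YANG, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47** 857–883.
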